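# Exact Minimax Rates for Least-Squares Density-Difference Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of the least-squares density-difference (LSDD) method when the difference of two densities on $\mathbb R^d$ has Besov regularity $\alpha$. The existing error bound exceeds the minimax rate $n^{-2\alpha/(2\alpha+d)}$ by a small power of $n$. It also concerns a surrogate defined in a reproducing kernel Hilbert space, whereas the algorithm uses Gaussians centered at the samples. We remove the extra power for the surrogate. We then prove that the sample-centered algorithm itself attains the exact minimax rate for every $\alpha>0$, provided that the densities have a moment of order greater than $d$. Cross-validation attains this rate without knowledge of $\alpha$. For bounded supports, order $n^{d/(2\alpha+d)}$ centers suffice, and this order is optimal. Without a tail condition, the algorithm loses at most a power of $\log n$, and no tuning avoids such a loss.

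**Keywords:** density difference, minimax rate, Gaussian kernel model, Hermite expansion, cross-validation.

## 1 Introduction

The difference of two densities can be smooth even when both densities are rough, so it is natural to estimate it directly. The *least-squares density-difference* (LSDD) method of Sugiyama et al. (2012) does this by fitting Gaussians centered at the samples, with a ridge penalty on the coefficients.

Their non-parametric theorem gives the squared $L^2$-error $O(n^{-2\alpha/(2\alpha+d)+\rho})$ for every $\rho>0$. To obtain it, they replace the finite model by a whole Gaussian *reproducing kernel Hilbert space* (RKHS), and the ridge penalty by the RKHS norm. This is a different estimator. Because the loss contains an integral, the representer theorem does not reduce it to a combination of the sample-centered Gaussians.

The rate with $\rho=0$ is attained by smoothing both samples with one higher-order kernel (see Tsybakov, 2009). The question is whether LSDD attains it. For Gaussian RKHS regression, Eberts and Steinwart (2011) have the same factor $n^\rho$, and Hamm and Steinwart (2021) reduce it to a power of $\log n$. Exact rates are known in the periodic white-noise model (Lin & Brown, 2004), and for Sobolev regression with $\alpha>d/2$ under a condition on the kernel's eigenfunctions (Lin & Reimherr, 2025).

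Less is known for sample-centered models of densities. Kim and Scott (2010) prove consistency of an $L^2$-fit to a density difference with sign-constrained weights. Cruz Cortés and Scott (2017) allow signed weights, perturb the centers, and obtain rates slower than $n^{-1/2}$ for densities that are kernel mixtures. Rudi and Ciliberto (2021) use a different Gaussian model, with additional centers drawn uniformly from a known cube. The Nyström theory of Rudi et al. (2015) measures the error under the distribution of the centers. Here the error is measured under Lebesgue measure, and the centers come from densities that may be rough and may vanish.

In this paper, we establish the exact minimax rate for both versions of LSDD. The RKHS result follows from a short Fourier argument in the spirit of Lin and Brown (2004). Our main contribution is the analysis of the sample-centered algorithm, for which we know of no earlier non-parametric rate. We also show that the two versions differ in performance: only the RKHS version is minimax without a tail condition.

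Section 2 presents the upper bounds, Section 3 presents the lower bounds, and Section 4 concludes. Precise statements and proofs are in the appendices.

## 2 Density-Difference Estimation

In this section, we define the two estimators and describe their error bounds.

### 2.1 Problem Formulation

We observe two independent i.i.d. samples $x_1,\dots,x_n\sim p$ and $x'_1,\dots,x'_n\sim p'$ in $\mathbb R^d$. The target is $f:=p-p'$. Let $\|\cdot\|$ be the $L^2(\mathbb R^d)$-norm, and put
$$Q_ng:=\frac1n\sum_{i=1}^n\big(g(x_i)-g(x_i')\big),\qquad \varepsilon_n:=n^{-\frac{2\alpha}{2\alpha+d}}.$$
As in Sugiyama et al. (2012), the densities are bounded and $f$ lies in a ball of the Besov space $B^\alpha_{2,\infty}$. The minimax squared error has order $\varepsilon_n$, even for densities supported in a cube.

### 2.2 Two Versions of LSDD

Let $b\le2n$ be even, and let $c_1,\dots,c_b$ consist of the first $b/2$ points of each sample. The default is $b=2n$. The *sample-centered* estimator $\widehat f$ minimizes
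$$\|g\|^2-2Q_ng+\lambda|\theta|^2\quad\text{over}\quad g(x)=\sum_{\ell=1}^b\theta_\ell\exp\Big(-\frac{|x-c_\ell|^2}{2\sigma^2}\Big).\tag{1}$$
Let $\mathcal H_\gamma$ be the RKHS with kernel $\exp(-|x-y|^2/\gamma^2)$. The *RKHS* estimator $\widetilde f$ minimizes
$$\|g\|^2-2Q_ng+\lambda\|g\|_{\mathcal H_\gamma}^2\quad\text{over}\quad g\in\mathcal H_\gamma.$$

### 2.3 Theoretical Analysis

#### 2.3.1 Error Bound for the RKHS Estimator

For all $\rho,\rho'>0$, Sugiyama et al. (2012) bound the penalized error of $\widetilde f$ by $K(\varepsilon_nn^\rho+\tau n^{-1+\rho'})$ with probability $1-4e^{-\tau}$. Theorem 1 in Appendix A gives a tuning for which, for all $\tau\ge1$,
$$\|\widetilde f-f\|^2+\lambda\|\widetilde f\|_{\mathcal H_\gamma}^2\le K\Big(\varepsilon_n+\frac\tau n+\frac{\varepsilon_n\tau^2}{n}\Big)\tag{2}$$
with probability at least $1-e^{-\tau}$. For $\tau\le\sqrt n$, this is their bound with $\rho=\rho'=0$.

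A quadratic term in $\tau$ is also implicit in their proof. Its requirement that $\tau/(n\sqrt{r\lambda})$ be small, where $r$ is their localization radius, produces $\tau^2/(n^2\lambda)$, although $\tau/(n^2\lambda)$ is printed.

#### 2.3.2 Error Bound for the Sample-Centered Estimator

We parametrize the tuning by a resolution $h>0$ and an integer $D\ge1$:
$$\sigma=h\sqrt D,\qquad L=hD,\qquad\lambda=(\pi\sigma^2)^{d/2}L^{-5D}.\tag{3}$$
Suppose that $\int|x|^s(p+p')\le M_s$ for some $s>d$. Our main result, Theorem 2 with Corollary 1, gives $h$ and $D$ such that
$$\mathbb E\big[\|\widehat f-f\|^2+\lambda|\widehat\theta|^2\big]\le K\,n^{-\frac{2\alpha}{2\alpha+d}}.\tag{4}$$
A deviation bound similar to (2) also holds. Neither density needs to be smooth or bounded from below. For bounded supports, (4) holds with only $b\asymp n^{d/(2\alpha+d)}$ centers.

The idea is to take $\sigma$ much larger than $h$. Then $O(D^d)$ centers in a fixed ball reproduce all Hermite functions of degree at most $D$, with exponentially small error. These functions resolve the scale $h$ throughout a ball of radius of order $L$, including regions with no samples. The penalty keeps the same centers from generating degrees much larger than $D$.

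With no tail condition, Theorem 3 gives another tuning for which
$$\mathbb E\|\widehat f-f\|^2\le K\varepsilon_n(\log n)^{\frac{2\alpha d}{2\alpha+d}}.\tag{5}$$

### 2.4 Model Selection by Cross-Validation

Fix $T\ge2$ dividing $n$, and split each sample into $T$ equal folds. Let $g_{t,j}$ be the estimator with the $j$-th candidate tuning, trained without fold $t$. Let $Q^{(t)}$ be the analogue of $Q_n$ on fold $t$. We use the criterion of Sugiyama et al. (2012), and average the selected fits as in Lecué and Mitchell (2012):
$$\widehat\jmath\in\arg\min_j\sum_{t=1}^T\big(\|g_{t,j}\|^2-2Q^{(t)}g_{t,j}\big),\qquad f_{\rm CV}:=\frac1T\sum_{t=1}^Tg_{t,\widehat\jmath}.$$
Theorem 4 in Appendix B provides a grid of $O(\log^2n)$ candidates, depending only on $n$ and $d$, for which $\mathbb E\|f_{\rm CV}-f\|^2\le K\varepsilon_n$ for every $\alpha>0$ and $s>d$. The RKHS version adapts in the same way and needs no moment.

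## 3 Limits of the Sample-Centered Model

In this section, we describe two lower bounds, both proved in Appendix C.

### 3.1 A Tail Condition Is Necessary

Let $0<\delta<\alpha d/(4\alpha+2d)$ and $b=2n$. Theorem 5 constructs pairs of uniformly bounded densities, with differences in a fixed Besov ball, for which
$$\Pr\Big[\inf_{\sigma>0,\ \lambda\ge0}\|\widehat f-f\|^2\ge\varepsilon_n(\log n)^\delta\Big]\to1.\tag{6}$$
The infimum allows the tuning to depend on the data and on $f$. Thus, under the original assumptions alone, the sample-centered algorithm is not minimax, and a power of $\log n$ is needed in (5).

### 3.2 The Number of Centers Is Optimal

For any non-random width, the worst-case risk over densities on the unit cube is at least $cb^{-2\alpha/d}$ (Theorem 6). Hence (4) requires $b\ge c'n^{d/(2\alpha+d)}$.

## 4 Conclusions

We proved that the RKHS version of LSDD attains the exact minimax rate under the original assumptions. The sample-centered version attains it under a moment of order greater than $d$, and fails to attain it without a tail condition. Both versions adapt by cross-validation.

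We have not determined the rate under moments of order $s\le d$, and the logarithmic exponents in (5) and (6) differ by a factor of four. The cross-validation result concerns the averaged fits, and does not cover refitting on all the data. Finally, $\lambda$ in (3) is exponentially small, so (4) is a statement about exact arithmetic.

## Appendix A. Technical Details of the Error Bounds in Section 2.3

Let $P,P'$ be the two distributions, and let $P_n,P_n'$ be their empirical measures. Put
$$Z:=(P_n-P)-(P_n'-P'),\qquad G(\varrho):=\int_{|x|>\varrho}(p+p').$$
We write $\mathcal F$ for the unitary Fourier transform and $\phi_\sigma$ for the $N(0,\sigma^2I)$ density. For a multi-index, $|\nu|=\sum_i\nu_i$. Constants $C,c>0$ depend only on the fixed parameters of the statement at hand. We always take $\tau\ge1$, so a fixed number of events of probability $1-e^{-\tau}$ can be combined at the cost of constants.

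**Assumption 1.** We have $p,p'\le M$. For some $\alpha>0$ and $r=\lfloor\alpha\rfloor+1$,
$$\|f\|+\sup_{t>0}t^{-\alpha}\sup_{|y|\le t}\|\Delta_y^rf\|\le R,$$
where $\Delta^r_y$ is the $r$-th difference with step $y$.

For $|\omega|>W$, the mean of $|e^{iy\cdot\omega}-1|^{2r}$ over $|y|\le1/W$ is bounded away from zero. Plancherel's identity therefore gives
$$\int_{|\omega|>W}|\mathcal Ff|^2\le CW^{-2\alpha}\qquad(W>0).\tag{7}$$

**Lemma 1.** Let $\mathcal H$ be a separable RKHS of continuous functions, with kernel $\kappa$ and $\|\cdot\|\le\|\cdot\|_{\mathcal H}$. Let $\mathcal G$ be a subset of its unit ball on which $\|g\|_\infty^2\le\Lambda$. Let $B$ be a Borel set, and let $y_1,\dots,y_m$, $m\le n$, be i.i.d. with density at most $2M$. With probability at least $1-e^{-\tau}$,
$$\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^m\big[(g1_B)(y_i)-\mathbb E(g1_B)(y_1)\big]\Big|^2\le C\Big(\frac{\mathbb E[\kappa(y_1,y_1)1_B(y_1)]}n+\frac\tau n+\frac{\Lambda\tau^2}{n^2}\Big).$$

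*Proof.* Write the left side as $S^2$. Then $S$ is at most the $\mathcal H$-norm of the centered version of $n^{-1}\sum_i1_B(y_i)\kappa(y_i,\cdot)$. Hence $\mathbb ES^2\le\mathbb E[\kappa(y_1,y_1)1_B(y_1)]/n$. Each $(g1_B)(y_i)$ has variance at most $2M$ and modulus at most $\sqrt\Lambda$. Talagrand's inequality (Giné & Nickl, 2016, Section 3.3) gives $S\le2\mathbb ES+C\sqrt{M\tau/n}+C\sqrt\Lambda\,\tau/n$ with the stated probability. ∎

### A.1 The RKHS Estimator

**Theorem 1.** Under Assumption 1, there is $K=K(d,\alpha,M,R)$ with the following property. For $n\ge2$ and $h>0$, set $\gamma=2h\sqrt{\log n}$ and $\lambda=(\pi\gamma^2)^{d/2}n^{-2}$. With probability at least $1-e^{-\tau}$,
$$\|\widetilde f-f\|^2+\lambda\|\widetilde f\|^2_{\mathcal H_\gamma}\le K\Big(h^{2\alpha}+\frac1{nh^d}+\frac\tau n+\frac{\tau^2}{n^2h^d}\Big).$$
Taking $h=n^{-1/(2\alpha+d)}$ gives (2).

*Proof.* The Fourier formula for the RKHS norm reads
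$$\lambda\|g\|_{\mathcal H_\gamma}^2=\int w|\mathcal Fg|^2,\qquad w(\omega)=n^{h^2|\omega|^2-2}.$$
Put $\|g\|_*^2=\int(1+w)|\mathcal Fg|^2$ and $J(g)=\|g-f\|^2+\lambda\|g\|^2_{\mathcal H_\gamma}$. Completing the square gives $J(g)=J(f_*)+\|g-f_*\|_*^2$, where $\mathcal Ff_*=\mathcal Ff/(1+w)$. Since $\widetilde f$ minimizes $J(g)-2Zg$,
$$J(\widetilde f)=\int\frac w{1+w}|\mathcal Ff|^2+\sup_{\|g\|_*\le1}|Zg|^2.$$
We have $w\le1/n$ on $|\omega|\le1/h$. By (7), the integral is at most $R^2/n+Ch^{2\alpha}$. The reproducing kernel for $\|\cdot\|_*$ has diagonal
$$(2\pi)^{-d}\int\frac{d\omega}{1+w}\le h^{-d}\int\min(1,2^{2-|y|^2})\,dy=Ch^{-d}.$$
Apply Lemma 1 to each sample with $\Lambda=Ch^{-d}$. ∎

### A.2 The Sample-Centered Estimator

**Theorem 2.** Suppose Assumption 1 holds. Fix $\beta\in(0,1)$ and $\varrho_0\ge1$ with $G(\varrho_0)\le1/2$. There is $K=K(d,\alpha,M,R,\beta,\varrho_0)$ with the following property. Let $n\ge3$, use the tuning (3), and suppose that
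$$\frac{(\log n)^{d/2}}n\le h^d\le1,\qquad D\ge8\log n,\qquad L\ge K,\qquad KD^d\le b\le2n.$$
With probability at least $1-e^{-\tau}-e^{-b/64}$,
$$\|\widehat f-f\|^2+\lambda|\widehat\theta|^2\le K\Big(h^{2\alpha}+G(L^\beta)+\frac1{nh^d}+\frac\tau n+\frac{\tau^2(\log L)^{d/2}}{n^2h^d}\Big).$$
The expectation of the left side is at most $K\big(h^{2\alpha}+G(L^\beta)+1/(nh^d)\big)$.

We first record facts that hold for every $\sigma,\lambda>0$. Normalize the model by
$$\varphi_c(x)=(\pi\sigma^2)^{-d/4}e^{-|x-c|^2/(2\sigma^2)},\qquad g_a=\sum_\ell a_\ell\varphi_{c_\ell},\qquad\mu=(\pi\sigma^2)^{-d/2}\lambda.$$
The penalty becomes $\mu|a|^2$. The Gram matrix is positive semi-definite and $|Q_n\varphi_c|\le\sigma^{-d/2}$, so the minimizer satisfies
$$|\widehat a|_1\le b\,\sigma^{-d/2}/\mu.\tag{8}$$
For any $f_0=g_{a^0}$, possibly depending on the data, minimality gives
$$\|\widehat f-f\|^2+\mu|\widehat a|^2\le\|f_0-f\|^2+\mu|a^0|^2+2Z(\widehat f-f_0).\tag{9}$$

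Let $S_W$ be the $L^2$-projection onto the space $\mathcal B_W$ of functions whose Fourier transform vanishes for $|\omega|>W$. This space is an RKHS with kernel diagonal at most $W^d$. Since $|\mathcal F\varphi_c(\omega)|=(\sigma^2/\pi)^{d/4}e^{-\sigma^2|\omega|^2/2}$,
$$\|g_a-S_Wg_a\|+\|g_a-S_Wg_a\|_\infty\le C(1+\sigma^{-d/2})\,|a|_1\,e^{-\sigma^2W^2/4}.\tag{10}$$

Let $(e_\nu)$ be the orthonormal Hermite basis at scale $\sigma$, so that $e_0=\varphi_0$. Let $\Pi_k$ be the projection onto $V_k=\operatorname{span}\{e_\nu:|\nu|\le k\}$. The Hermite generating function is
$$\varphi_c=e^{-|z|^2/2}\sum_\nu\frac{z^\nu}{\sqrt{\nu!}}\,e_\nu,\qquad z=\frac c{\sqrt2\,\sigma}.\tag{11}$$
With $L=\sigma\sqrt D$, the inequality $k!\ge(k/e)^k$ gives
$$\|(\Pi_k-\Pi_{k-1})\varphi_c\|\le\frac{|z|^k}{\sqrt{k!}}\le\Big(\frac{2|c|}L\Big)^k\qquad(k\ge D).\tag{12}$$
Mehler's formula gives $\sum_\nu t^{|\nu|}e_\nu(x)^2\le(\pi\sigma^2(1-t^2))^{-d/2}$ for $0\le t<1$. Taking $t=k/(k+1)$ yields
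$$\sum_{|\nu|\le k}e_\nu(x)^2\le3(k+1)^{d/2}\sigma^{-d}.\tag{13}$$

We also use the Remez inequality of Brudnyi and Ganzburg (1973). For a convex body $B$, a subset $E\subset B$ of positive volume and a polynomial $q$ of degree at most $k$,
$$\sup_B|q|\le\big(4d\operatorname{vol}B/\operatorname{vol}E\big)^k\sup_E|q|.\tag{14}$$

The next lemma rests on the phase-space description of Hermite functions (Bargmann, 1961; Daubechies, 1988).

**Lemma 2.** For real $v\in L^2$ and $D\ge1$,
$$\|v-\Pi_Dv\|^2\le2\int_{|x|>\sigma\sqrt D/2}v^2+2\int_{|\omega|>\sqrt D/(2\sigma)}|\mathcal Fv|^2+Ce^{-D/8}\|v\|^2.$$

*Proof.* Take $\|v\|=1$. Let $(Y,\Xi)$ have the probability density
$$(2\pi)^{-d}\Big|\int v(x)\varphi_y(x)e^{-i\xi\cdot x}dx\Big|^2.$$
By Plancherel's identity, its marginals are $v^2*\phi_{\sigma/\sqrt2}$ and $|\mathcal Fv|^2*\phi_{1/(\sqrt2\sigma)}$. In the variable $z=(y/\sigma-i\sigma\xi)/\sqrt2\in\mathbb C^d$, the generating function turns the density into
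$$\pi^{-d}e^{-|z|^2}\Big|\sum_\nu\langle v,e_\nu\rangle\frac{z^\nu}{\sqrt{\nu!}}\Big|^2.$$
Monomials are orthogonal on spheres. Hence $|z|^2$ has a mixture of $\mathrm{Gamma}(|\nu|+d,1)$ laws, with weights $\langle v,e_\nu\rangle^2$. For $|\nu|>D$, the median of this Gamma law exceeds $D$. Therefore
$$\tfrac12\|v-\Pi_Dv\|^2\le\Pr[|z|^2>D]\le\Pr[|Y|>\sigma\sqrt D]+\Pr[|\Xi|>\sqrt D/\sigma].$$
Each of the last two probabilities is at most the corresponding integral in the statement plus $\Pr[\chi_d^2>D/2]\le2^{d/2}e^{-D/8}$. ∎

Calcaterra and Boldt (2008) approximate Hermite functions by finite differences of Gaussians. We need a quantitative version with random centers.

**Lemma 3.** Let $c_1,\dots,c_m$ be i.i.d. with a density at most $M_0$ that gives mass at least $1/2$ to $B=\{|x|\le\varrho_0\}$, where $\varrho_0\ge1$. There is $C_0=C_0(d,M_0,\varrho_0)\ge1$ with the following property. If $L=\sigma\sqrt D\ge C_0$ and $m\ge C_0D^d$, then, with probability at least $1-e^{-m/32}$, every $v\in V_D$ admits $a\in\mathbb R^m$ with
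$$|a|_1\le L^{2D}\|v\|,\qquad\|g_a-v\|\le e^{-D}\|v\|.$$

*Proof.* The sets $\{x\in B:q(x)>0\}$ with $\deg q\le4D$ have VC dimension at most $CD^d$. The expected uniform deviation of their empirical probabilities is therefore at most $C\sqrt{D^d/m}\le1/8$ (Giné & Nickl, 2016, Chapter 3). By the bounded-differences inequality, the deviation is at most $1/4$ with probability at least $1-e^{-m/32}$. We work on this event. In particular, $B$ contains a center.

Let $q=\sum q_\nu x^\nu$ have degree at most $2D$, and put $m_q=\max_{c_\ell\in B}|q(c_\ell)|$. The set $\{x\in B:q^2>m_q^2\}$ contains no center, so its probability is at most $1/4$. Its complement in $B$ thus has volume at least $1/(4M_0)$, and (14) gives $\sup_B|q|\le C^Dm_q$. Expanding $q$ in tensor Chebyshev polynomials on $[-d^{-1/2},d^{-1/2}]^d\subset B$ gives $\sum|q_\nu|\le C^D\sup_B|q|$. Hence
$$\sum_\nu|q_\nu|\le C^Dm_q.$$

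Set $y_\nu=\langle v,e_\nu\rangle\sqrt{\nu!}\,(\sqrt2\sigma)^{|\nu|}$. These numbers vanish for $|\nu|>D$, and $|y_\nu|\le(\sqrt2L)^D\|v\|$. The functional $(q(c_\ell))_{c_\ell\in B}\mapsto\sum q_\nu y_\nu$ is thus well defined and has norm at most $(CL)^D\|v\|$ for the maximum norm. By the Hahn–Banach theorem, there are weights $w_\ell$, zero for $c_\ell\notin B$, with
$$\sum_\ell w_\ell c_\ell^\nu=y_\nu\quad(|\nu|\le2D),\qquad|w|_1\le(CL)^D\|v\|.$$

Put $a_\ell=w_\ell e^{|c_\ell|^2/(4\sigma^2)}$. For $c_\ell\in B$ and $L\ge\varrho_0$, the exponent is at most $D$, so $|a|_1\le(CL)^D\|v\|$. By (11), $\Pi_{2D}g_a=v$. By (12),
$$\|g_a-v\|\le|a|_1\sum_{k>2D}(2\varrho_0/L)^k\le(C/L)^D\|v\|.$$
Both claims follow when $C_0$ is large. ∎

*Proof of Theorem 2.* Here $\mu=L^{-5D}$ and $\sigma^{-d}\le n$. Put $\varrho=L^\beta$ and $B=\{|x|\le\varrho\}$. For large $K$ we have $\varrho_0\le\varrho\le L/2$, $L\le D\le n$ and $L^D\ge n^8$.

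First, we construct $f_0$. Apply Lemma 3 to $v=\Pi_Df$ and the $b/2$ centers drawn from $p$. Combine it with Lemma 2, (7) and $f^2\le M(p+p')$. With probability at least $1-e^{-b/64}$, this gives $f_0=g_{a^0}$ with $|a^0|_1\le RL^{2D}$ and
$$\|f_0-f\|^2+\mu|a^0|^2\le C\big(h^{2\alpha}+G(\varrho)+1/n\big).\tag{15}$$
On the exceptional event, set $a^0=0$. In both cases, (8) shows that $u:=\widehat f-f_0$ equals $g_a$ with $|a|_1\le L^{6D}$.

Next, we approximate $u$ in two ways. Let $A=\lceil14/(1-\beta)\rceil$ and
$$V:=V_{AD}+\operatorname{span}\{\varphi_x:x\text{ is a sample point outside }B\}.$$
Define $u_1\in V$ by replacing $\varphi_{c_\ell}$ with $\Pi_{AD}\varphi_{c_\ell}$ in $u$ for every $c_\ell\in B$. By (12) and (13), for large $L$,
$$\|u-u_1\|+\|u-u_1\|_\infty\le C\sqrt n\,L^{6D}\sum_{k>AD}(k+1)^{d/4}(2L^{\beta-1})^k\le\sqrt n\,L^{6D-(1-\beta)AD/2}\le\frac1n.$$
Let $W=h^{-1}\sqrt{28\log L}$ and $u_2=S_Wu$. Then $e^{-\sigma^2W^2/4}=L^{-7D}$, so (10) gives $\|u-u_2\|_\infty\le1/n$.

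Put $\Lambda=W^d$, which satisfies $1\le\Lambda\le Cn$. Since $\|u_2\|_\infty\le\sqrt\Lambda\|u\|$, we obtain
$$\frac{u_1}{\|u\|+2/n}\in\mathcal G:=\{g\in V:\|g\|\le1,\ \|g\|_\infty^2\le\Lambda\}.\tag{16}$$

We now bound $Zu$, using $u_1$ inside $B$ and $u_2$ outside. Set
$$\epsilon^2:=\frac1{nh^d}+G(\varrho)+\frac\tau n+\frac{\Lambda\tau^2}{n^2}.$$
Lemma 1, applied to $\mathcal B_W$ and $B^c$, gives $|Z(u_21_{B^c})|\le C\epsilon\|u\|$ with probability at least $1-e^{-\tau}$, because $\Lambda G(\varrho)/n\le CG(\varrho)$.

For the inside part, condition on which observations fall outside $B$ and on their values. Let $N$ be their number. Then $V$ and $\mathcal G$ are fixed, and the remaining observations of each sample are i.i.d. with density at most $2M$. An orthonormal basis of $V$ consists of the $e_\nu$ with $|\nu|\le AD$ and at most $N$ further functions. By (13), the kernel diagonal of $V$ has conditional mean at most $Ch^{-d}+2MN$.

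For $g\in\mathcal G$, let $\bar g=P(g1_B)/P(B)$, so that $|\bar g|\le\sqrt{2M}$. Then
$$(P_n-P)(g1_B)=\frac1n\sum_{x_i\in B}\big(g(x_i)-\bar g\big)+\big(P_n(B)-P(B)\big)\bar g.$$
We apply Lemma 1 conditionally to the first term, and Hoeffding's inequality to $P_n(B)-P(B)$. Bernstein's inequality gives $N\le2nG(\varrho)+C\tau$ with probability at least $1-e^{-\tau}$. The second sample is treated in the same way. Thus $\sup_{\mathcal G}|Z(g1_B)|\le C\epsilon$ with probability at least $1-e^{-\tau}$.

Combining these bounds with (16) and $\epsilon^2\ge1/n$, we have, with probability at least $1-e^{-\tau}$,
$$2|Zu|\le C\epsilon(\|u\|+2/n)+C/n\le\tfrac14\|u\|^2+C\epsilon^2.$$
Insert this into (9) and use $\|u\|^2\le2\|\widehat f-f\|^2+2\|f_0-f\|^2$. The result is
$$\|\widehat f-f\|^2+\mu|\widehat a|^2\le3\big(\|f_0-f\|^2+\mu|a^0|^2\big)+C\epsilon^2.$$
Together with (15), this proves the deviation bound.

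For the expectation, integrate the last inequality over $\tau$ and use $\Lambda/n^2\le C/n$. The event on which $a^0=0$ contributes at most $3R^2e^{-b/64}\le3R^2/n$. ∎

**Corollary 1.** Suppose Assumption 1 holds, and let $h\asymp n^{-1/(2\alpha+d)}$. The following statements hold for all large $n$, uniformly over the indicated classes.

(a) Suppose $\int|x|^s(p+p')\le M_s$ with $s>d$. Take $b=2n$, $\beta\in(d/s,1)$ and $L\asymp\varepsilon_n^{-1/(\beta s)}$. Then (4) holds. Moreover, for $1\le\tau\le n^{1/3}$, with probability at least $1-2e^{-\tau}$,
$$\|\widehat f-f\|^2+\lambda|\widehat\theta|^2\le K(\varepsilon_n+\tau/n).$$

(b) Suppose both densities vanish outside a fixed ball. Take $D=\lceil L_0/h\rceil$ with a large constant $L_0$. Then there is $K'$ such that (4) holds whenever $K'n^{d/(2\alpha+d)}\le b\le2n$.

*Proof.* In (a), Markov's inequality supplies $\varrho_0$ and gives $G(L^\beta)\le C\varepsilon_n$. Also $D^d=L^dh^{-d}\asymp n\varepsilon_n^{1-d/(\beta s)}=o(n)$. In (b), $G(L^{1/2})=0$ and $D^d\asymp h^{-d}$. Theorem 2 applies in both cases. ∎

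The earlier analysis bounds the entropy of a ball in a fixed RKHS, which introduces the factor $n^\rho$. Our model is random and depends on the observations that produce the noise. Truncating in the Hermite basis removes this dependence for the centers in $B$, and conditioning removes it for the others.

### A.3 Arbitrary Tails

**Theorem 3.** Suppose Assumption 1 holds. Take
$$b=2n,\qquad\sigma=\big((\log n)^d/n\big)^{1/(2\alpha+d)},\qquad D=\lceil K_0\log n\rceil,\qquad\lambda=(\pi\sigma^2)^{d/2}D^{-3D},$$
with a sufficiently large $K_0=K_0(d,\alpha)$. Then (5) holds for all large $n$, uniformly under Assumption 1.

*Proof.* The right side of (5) is $K\sigma^{2\alpha}$. Let $C_0$ be the constant of Lemma 3 for $M_0=4$ and $\varrho_0=\sqrt d$, and put $t=8C_0D^d/(n\sigma^d)\asymp\sigma^{2\alpha}$. Tile $\mathbb R^d$ by cubes of side $\sigma$. Call a cube *good* if $\{p\ge t\}$ or $\{p'\ge t\}$ fills at least a quarter of it. There are at most $8/(t\sigma^d)\le n$ good cubes.

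First, we bound $f$ on the other cubes. By (7), $S_{1/\sigma}f$ is within $C\sigma^\alpha$ of $f$, and its derivatives of order $r$ have norm at most $C\sigma^{\alpha-r}$. Poincaré's inequality on each cube gives a piecewise polynomial $q$ of degree less than $r$ with $\|f-q\|\le C\sigma^\alpha$.

The set $E=\{\max(p,p')<t\}$ fills at least half of each bad cube $I$. Hence (14) implies $\int_Iq^2\le C\int_{I\cap E}q^2$. Since $\int_Ef^2\le2t$,
$$\sum_{I\text{ bad}}\int_If^2\le C\|f-q\|^2+C\int_Ef^2\le C\sigma^{2\alpha}.$$

Next, following Eberts and Steinwart (2011), let $\Psi=\sum_{j=1}^r\binom rj(-1)^{j-1}\phi_{j\sigma}$. Then $\|\Psi\|_{L^1}\le2^r$ and
$$\|\Psi*f-f\|\le\int\|\Delta_y^rf\|\,\phi_\sigma(y)\,dy\le C\sigma^\alpha.$$
Thus the functions $v_I=\Psi*(f1_I)$ satisfy $\|f-\sum_{I\text{ good}}v_I\|\le C\sigma^\alpha$.

Fix a good cube $I$, say good for $p$, and move the origin to its center. The Gaussian decay of $\Psi$ and $\mathcal F\Psi$, together with Lemma 2, gives $\|v_I-\Pi_Dv_I\|\le Ce^{-cD}$ with $c=c(d,\alpha)$.

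Write $p=t1_F+(p-t1_F)$ with $F=I\cap\{p\ge t\}$. This mixture representation shows that the sample contains a binomial number of independent uniform points of $F$, with mean at least $2C_0D^d$. Except with probability $e^{-D/4}$, there are at least $C_0D^d$ of them. After dilating $I$ to a unit cube, Lemma 3 applies with $L=\sqrt D$. It approximates $\Pi_Dv_I$ within $Ce^{-D}$, using coefficients of $\ell_1$-norm at most $CD^D$.

Now sum over the good cubes. For large $K_0$, except with probability $2ne^{-D/32}\le2/n$, we obtain $f_0=g_{a^0}$ with $|a^0|_1\le CnD^D$ and
$$\|f_0-f\|^2+\mu|a^0|^2\le C\sigma^{2\alpha}.$$
On the exceptional event, set $a^0=0$.

By (8), $u=\widehat f-f_0$ has coefficients of $\ell_1$-norm at most $D^{4D}=e^{O(\log n\log\log n)}$. With $W=\sigma^{-1}\log n$, (10) gives $\|u-S_Wu\|_\infty\le1/n$. Since $W^d/n=\sigma^{2\alpha}$, Lemma 1 for $\mathcal B_W$ yields
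$$2|Zu|\le\tfrac14\|u\|^2+C(\sigma^{2\alpha}+\tau^2/n)$$
with probability at least $1-e^{-\tau}$. Insert this into (9) and integrate over $\tau$. ∎

## Appendix B. Analysis of Cross-Validation in Section 2.4

For the sample-centered estimator, the candidates are the tunings (3) with
$$1/h,\ D\in\{1,2,4,\dots\},\qquad h^{-d}\le n,\qquad D\le n,\qquad hD\ge2.$$
All training points serve as centers. For the RKHS estimator, the candidates are the tunings of Theorem 1 at the training size $\bar n=n-n/T$, with $1/h\in\{1,2,4,\dots\}$ and $h^{-d}\le n$.

**Theorem 4.** Suppose $p,p'\le M$ and $n\ge4$. For either family,
$$\mathbb E\|f_{\rm CV}-f\|^2\le3\min_j\mathbb E\|g_{1,j}-f\|^2+K\frac{(\log n)^{2+d/2}}n,$$
where $K=K(d,M,T)$. In particular, the risk is $O(\varepsilon_n)$ under the assumptions of Corollary 1(a) for the sample-centered family, and under Assumption 1 for the RKHS family.

*Proof.* Put $W=7n^{1/d}\sqrt{\log n}$. We claim that every candidate fit $g$ satisfies $\|g-S_Wg\|_\infty\le C$. For the sample-centered family, (8) gives $|\widehat a|_1\le n^{8D}$, while $\sigma^2W^2/4\ge12D\log n$. The claim follows from (10). For the RKHS family, it follows by integrating $|\mathcal Fg(\omega)|\le2\bar n^{\,2-h^2|\omega|^2}$ over $|\omega|>W$.

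Consequently, every difference $v$ of two fits satisfies
$$\|v\|_\infty\le C\sqrt n(\log n)^{d/4}\|v\|+C.$$

Let $j^*$ attain the minimum in the statement, and let $Z_t=Q^{(t)}-(P-P')$. Apply Bernstein's inequality conditionally on the training data of each fold, and take a union bound over $t$ and $j$. Put $x=\tau+C\log n$. With probability at least $1-e^{-\tau}$, every $v=g_{t,j}-g_{t,j^*}$ satisfies
$$|Z_tv|\le C\Big(\|v\|\sqrt{\frac xn}+\|v\|_\infty\frac xn\Big)\le\frac18\|v\|^2+C(\log n)^{d/2}\frac{x^2}n.$$

Let $E_j=T^{-1}\sum_t\|g_{t,j}-f\|^2$. The criterion on fold $t$ equals $\|g_{t,j}-f\|^2-\|f\|^2-2Z_tg_{t,j}$. The definition of $\widehat\jmath$ therefore gives
$$E_{\widehat\jmath}\le E_{j^*}+\tfrac12(E_{\widehat\jmath}+E_{j^*})+C(\log n)^{d/2}x^2/n.$$
By convexity, $\|f_{\rm CV}-f\|^2\le E_{\widehat\jmath}$. Rearranging and integrating over $\tau$ proves the inequality.

For large $n$, the grids contain the choices of Corollary 1(a) and Theorem 1 up to constant factors in $h$ and $L$. The remainder is $o(\varepsilon_n)$, which proves the last assertion. ∎

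## Appendix C. Proofs of the Lower Bounds in Section 3

### C.1 Necessity of a Tail Condition

**Theorem 5.** Let $\alpha>0$ and $0<\delta<\alpha d/(4\alpha+2d)$. There are $M,R$ and a sequence of pairs of densities satisfying Assumption 1 for which (6) holds with $b=2n$.

Fix a $C^\infty$ probability density $\chi$ supported in the unit ball, and write $\chi_w=w^{-d}\chi(\cdot/w)$. The following lemma uses a multivariate form of the Nikolskii inequality for exponential sums (Borwein & Erdélyi, 2000). It places no restriction on the coefficients.

**Lemma 4.** Let $g$ be a combination of $k$ Gaussians of width $\sigma$, and let $v$ be a multiple of a translate of $\chi_w$. Then
$$\langle g,v\rangle^2\le Ck\min(w/\sigma,\ \sigma/w)^d\,\|g\|^2\|v\|^2.$$

*Proof.* Let $\mathcal E$ be the span of $k$ complex exponentials, and let $B$ be the unit ball. The reproducing kernel of $\mathcal E\subset L^2(B)$ has trace at most $k$. So some $x_0\in B$ satisfies $|E(x_0)|^2\le Ck\int_B|E|^2$ for all $E\in\mathcal E$. Since $\mathcal E$ is translation invariant, $|E(0)|^2\le Ck\int_{2B}|E|^2$.

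When $\sigma=1$, every translate of $g$ or of $\mathcal Fg$ is $e^{-|x|^2/2}$ times such an exponential sum. After scaling, we get
$$\|g\|_\infty^2\le Ck\sigma^{-d}\|g\|^2,\qquad\|\mathcal Fg\|_\infty^2\le Ck\sigma^d\|g\|^2.$$
The claim follows from $\|v\|_{L^1}^2\le Cw^d\|v\|^2$ and $\|\mathcal Fv\|_{L^1}^2\le Cw^{-d}\|v\|^2$. ∎

*Proof of Theorem 5.* Fix $\delta'\in(\delta,\alpha d/(4\alpha+2d))$. Put $u=(\log n)^{\delta'}$ and $h=n^{-1/(2\alpha+d)}$. Define $w_0,w_1,J$ by
$$w_0^{-d}=w_1^{2\alpha}=u\varepsilon_n,\qquad J=\lceil w_1^{-2\alpha-d}\rceil.$$
Let
$$p=\chi,\qquad p'=\frac12\chi_{w_0}(\cdot-y_0)+\frac1{2J}\sum_{j=1}^J\chi_{w_1}(\cdot-y_j).$$
Here $y_j=((j+1)N,0,\dots,0)$, and $N=N(n)$ will be chosen large.

Thus $f$ consists of the bump $\chi$, one wide bump and $J$ narrow bumps, with disjoint supports. We have $\|p'\|_\infty\le Cu\varepsilon_n$. The wide bump has squared norm of order $u\varepsilon_n$, and so does the sum of the narrow bumps. The $r$-th differences of that sum have norm at most $Cw_1^\alpha\min(1,(|y|/w_1)^r)\le C|y|^\alpha$. Hence Assumption 1 holds with fixed $M$ and $R$.

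Suppose that some $(\sigma,\lambda)$ gives
$$\|\widehat f-f\|^2<\varepsilon_n(\log n)^\delta=o(u\varepsilon_n).\tag{17}$$
We derive a contradiction on events that do not depend on $(\sigma,\lambda)$ and whose probabilities tend to one.

*The width must be close to $h$.* By (17), $\|\widehat f-\chi\|\to0$. Lemma 4 with $v=\chi$ and $k=2n$ then forces $\sigma\in[n^{-2},n^2]$.

Group each bump with the Gaussians centered in its support. Generate each observation as a bump label and an offset, neither of which depends on $N$. Within a group, the functions are almost surely linearly independent, since the centers are distinct and a bump is not analytic. The Gram matrix of a group does not depend on $N$ and is continuous in $\sigma$. For fixed $n$, the inner products between groups tend to zero as $N\to\infty$, uniformly over $\sigma\in[n^{-2},n^2]$.

We can therefore choose $N$ so that, with probability at least $1-1/n$, for all such $\sigma$ and all coefficients,
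$$\|\widehat f-f\|^2\ge\frac12\sum_j\|g_j-f_j\|^2.$$
Here $f_j$ runs over the signed bumps, and $g_j$ is the part of $\widehat f$ centered in the support of $f_j$.

Whenever the factor in Lemma 4 is at most $1/2$, we have $\|g_j-f_j\|^2\ge\|f_j\|^2/2$. The wide bump contains at most $n$ centers, so (17) requires $n\sigma^d\ge cw_0^d$. At least half of the narrow bumps contain at most $2n/J$ centers, so (17) also requires $\sigma^d\le C(n/J)w_1^d$. These two conditions give
$$cu^{-1/d}\le\sigma/h\le Cu^{1/d+1/\alpha}.\tag{18}$$

*At such widths, the estimator fits too much noise.* For a function or finite signed measure $g$, put
$$\mathcal Tg=\frac1n\sum_{\ell=1}^{2n}(\phi_\sigma*g)(c_\ell)\,\phi_\sigma(\cdot-c_\ell).$$
Multiply the $\ell$-th normal equation of (1) by the $\ell$-th basis function and sum over $\ell$. With $\bar\lambda=\lambda/(n(2\pi\sigma^2)^d)$, this gives
$$\bar\lambda\widehat f=\mathcal T(Q_n-\widehat f).\tag{19}$$
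The integral kernel of $\mathcal T$ is $\phi_{\sqrt2\sigma}(x-y)\,\widehat s(\frac{x+y}2)$, where $\widehat s=\phi_{\sigma/\sqrt2}*(P_n+P_n')$.

The relative VC inequality (Vapnik, 1998) states that, with probability at least $1-1/n$, all balls $B$ satisfy
$$|P_n(B)-P(B)|\le C\Big(\sqrt{P(B)\log n/n}+\log n/n\Big),$$
and likewise for $P'$. Integrate this over the level sets of the Gaussian, and use that $\chi$ is Lipschitz. Uniformly under (18),
$$\|\widehat s-\chi\|_\infty\le C\Big(\sqrt{\log n/(n\sigma^d)}+\sigma+u\varepsilon_n\Big).$$
By Young's inequality, there is $\eta>0$ such that, for large $n$,
$$\|\mathcal Tg-\phi_{\sqrt2\sigma}*(\chi g)\|\le n^{-\eta}\|g\|\qquad(g\in L^2).\tag{20}$$

Let $W_1=h^{-1}\log n$, and define $\zeta$ by $\mathcal F\zeta=1_{|\omega|\le W_1}\mathcal FZ$. Since $\mathbb E\|\zeta\|^2\le2W_1^d/n$, we have $\|\zeta\|^2\le(\log n)^{d+1}\varepsilon_n$ with probability tending to one. Put $\xi=\zeta-(\widehat f-f)$, so that $\|\xi\|\le n^{o(1)}\sqrt{\varepsilon_n}$.

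By (18) and $\delta'/d<1/4$, we have $\sigma W_1\ge c(\log n)^{3/4}$. Hence
$$\|\mathcal T(Z-\zeta)\|\le C\sigma^{-3d/2}e^{-\sigma^2W_1^2/4}\le1/n.$$
Because $Q_n-\widehat f=\xi+(Z-\zeta)$, equations (19) and (20) yield
$$\|\phi_{\sqrt2\sigma}*(\chi\xi)-\bar\lambda\widehat f\|\le n^{-\eta+o(1)}\sqrt{\varepsilon_n}+1/n.\tag{21}$$
As $\|\widehat f\|\to\|\chi\|$, it follows that $\bar\lambda\le n^{o(1)}\sqrt{\varepsilon_n}$.

Let $W=u^{1/d}/h$, and let $\|\cdot\|_{\mathcal A}$ be the $L^2$-norm on $\mathcal A=\{W\le|\omega|\le2W\}$. The quantity $\|\mathcal F\widehat f\|_{\mathcal A}\le\|\widehat f-\chi\|+C/W$ is bounded by a negative power of $n$. By the choice of $\delta'$,
$$\sigma W\le Cu^{2/d+1/\alpha}=o(\sqrt{\log n}).$$
So the Fourier multiplier $e^{-\sigma^2|\omega|^2}$ of $\phi_{\sqrt2\sigma}$ is at least $n^{-o(1)}$ on $\mathcal A$. Thus (21) gives $\|\mathcal F(\chi\xi)\|_{\mathcal A}=o(\sqrt{\varepsilon_n})$.

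Moreover, $\|\mathcal F(\chi(Z-\zeta))\|_{\mathcal A}\le1/n$, because $\mathcal F\chi$ decays faster than any power, $\mathcal FZ$ is bounded and $4W\le W_1$. We conclude that
$$\|\chi\|_\infty\|\widehat f-f\|\ge\|\mathcal F(\chi Z)\|_{\mathcal A}-o(\sqrt{\varepsilon_n}).\tag{22}$$

Finally, $\chi Z=\chi(P_n-P)$ because the supports are disjoint. Thus $\mathcal F(\chi Z)=n^{-1}\sum_iY_i$, with the centered i.i.d. functions
$$Y_i(\omega)=(2\pi)^{-d/2}\chi(x_i)e^{-i\omega\cdot x_i}-\mathcal F(\chi^2)(\omega).$$
We have $\|Y_i\|_{\mathcal A}^2\le CW^d$ and $\mathbb E\|Y_i\|_{\mathcal A}^2\asymp W^d$. Plancherel's identity gives $\mathbb E|\langle Y_1,v\rangle_{\mathcal A}|^2\le C\|v\|_{\mathcal A}^2$ for every $v$, so $\mathbb E|\langle Y_1,Y_2\rangle_{\mathcal A}|^2\le CW^d$.

Hence $\|\mathcal F(\chi Z)\|^2_{\mathcal A}$ has mean of order $W^d/n=u\varepsilon_n$ and variance at most $C(W^{2d}/n^3+W^d/n^2)$. By Chebyshev's inequality, it exceeds $cu\varepsilon_n$ with probability tending to one. Then (22) contradicts (17). ∎

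### C.2 The Number of Centers

**Theorem 6.** Let $M\ge2$ and $R>0$. There is $c=c(d,\alpha,R)>0$ with the following property. For every even $b\le2n$ and every non-random $\sigma$, some pair of densities on $[0,1]^d$ satisfies Assumption 1 and
$$\mathbb E\inf_a\|g_a-f\|^2\ge cb^{-2\alpha/d}.$$

*Proof.* Divide the unit cube into $J$ equal cubes, with $64b\le J\le2^d\cdot64b$. In the $j$-th cube, place a scaled copy $f_j$ of a fixed smooth bump with integral zero, of height $c_1J^{-\alpha/d}$. Let $p'$ be uniform, and let $p=p'+f$ with $f=\sum_j\pm f_j$ and independent fair signs. For small $c_1$, Assumption 1 holds, $0\le p\le2$, and $\|f\|^2\asymp b^{-2\alpha/d}$.

Generate the centers by rejection sampling from a sequence of uniform proposals independent of the signs. Use the acceptance probability $p/2$ or $p'/2$, as appropriate. The expected number of proposals is $2b$. So, with probability at least $3/4$, all centers are among the first $8b$ proposals.

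Let $\Pi$ be the projection onto the span of the Gaussians at these $8b$ proposals. It is independent of the signs, and the $f_j$ are orthogonal with equal norms. Therefore
$$\mathbb E\|\Pi f\|^2=\mathbb E\sum_j\|\Pi f_j\|^2\le\frac{8b}J\|f\|^2\le\frac18\|f\|^2.$$
By Markov's inequality, $\|f-\Pi f\|^2\ge\|f\|^2/2$ with probability at least $3/4$. Both events hold together with probability at least $1/2$. Hence some fixed choice of signs has expected approximation error at least $\|f\|^2/4$. ∎
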